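\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\He}{\mathrm{He}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\jz}{\langle z\rangle}

\title{The Sharp Noise Threshold for Entropy Concavity of Symmetric Log-Concave States Near Gaussian Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be symmetric and log-concave with variance one, let $X_q=\sqrt q\,X+\sqrt{1-q}\,G$ with $G$ an independent standard Gaussian, and let $Y_q$ be an independent copy of $X_q$. We prove that $t\mapsto h(\sqrt{1-t}\,X_q+\sqrt t\,Y_q)$ is concave on $(0,1)$ whenever $q\le4/7$ and the relative entropy of $X_q$ to equilibrium is below an absolute constant. By counterexamples of Luo, $4/7$ cannot be increased. It follows that there is an absolute signal fraction $q_0>0$, which we do not evaluate, below which concavity holds for every symmetric log-concave input. The proof rests on a three-ellipse inequality for the Laplace transform. For the densities $\varphi(1+a\He_4)$, which Abu-Ajamieh treated for $0<a\le10^{-2}$ and $0<q\le5/8$, we obtain strict concavity whenever $0<aq^2\le1/40$. This covers every log-concave member of that family at every noise level, including no noise.
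\end{abstract}

\section{Introduction}

A particle held in a harmonic trap and coupled to a heat bath forgets its initial state along the Ornstein--Uhlenbeck flow. If the initial position $X$ has mean zero and variance one, the position at time $\tau$ is distributed as
\begin{equation}
X_q=\sqrt q\,X+\sqrt{1-q}\,G,\qquad q=e^{-2\tau},
\end{equation}
where $G$ is independent of $X$ and has the equilibrium density $\varphi(x)=(2\pi)^{-1/2}e^{-x^2/2}$. The excess free energy of a centered variance-one state $W$ is its relative entropy to equilibrium, $D(W)=\frac12\log(2\pi e)-h(W)$. We mix $X_q$ with an independent copy $Y_q$,
\begin{equation}
Z_{q,t}=\sqrt{1-t}\,X_q+\sqrt t\,Y_q,\qquad F_q(t)=h(Z_{q,t}),\qquad 0<t<1,
\end{equation}
and ask how much noise is needed to make $F_q$ concave.

Ball, Nayar and Tkocz conjectured that log-concave inputs need no noise at all \cite{BNT}, and Eskenazis and Gavalakis proved concavity for Gaussian scale mixtures \cite{EG}. Luo \cite{Luo} refuted the conjecture with log-concave inputs arbitrarily close to $\varphi$: asymmetric ones for every $q>0$, and symmetric ones for every $q>4/7$. That paper leaves open the symmetric case $0<q\le4/7$, and asks about both uniform concavity and concavity near the Gaussian. Abu-Ajamieh \cite{AA} then proposed that noise restores concavity for symmetric states. The main theorem of \cite{AA} establishes this for one family: if $X$ has density $\varphi(1+a\He_4)$ with $0<a\le10^{-2}$, and $0<q\le5/8$, then $F_q''\le-(aq^2)^2/10$. The concavity results given there for other inputs concern the endpoint $t=0$.

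Here the one-parameter family is replaced by the symmetric log-concave class. Our main result, theorem~\ref{thm:main}, gives for each $\mu\in(0,16)$ a number $\delta>0$ such that every symmetric log-concave $X$ of variance one satisfies
\begin{equation}
q\le\tfrac47\ \text{ and }\ D(X_q)\le\delta
\quad\Longrightarrow\quad
F_q''(t)\le-\mu\,D(Z_{q,t})\quad(0<t<1).
\label{eq:intro}
\end{equation}
The input need not be smooth, and it may have compact support or exponential tails. Thus $4/7$ is the exact threshold near equilibrium, and the critical value lies on the concave side. For small $q$ the condition $D(X_q)\le\delta$ holds automatically, so one fixed relaxation time restores concavity for all symmetric log-concave inputs. Table~\ref{tab:results} lists the results. We do not settle the whole range $q\le4/7$ for inputs far from equilibrium.

\begin{table}[t]
\centering
\begin{tabular}{p{0.27\textwidth}p{0.65\textwidth}}
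\toprule
Result & Content\\
\midrule
Sharp local threshold & The bound \eqref{eq:intro} for symmetric log-concave inputs; neither $4/7$ nor $16$ can be increased (theorem~\ref{thm:main}, remark~\ref{rem:sharp}).\\
Universal restoration & Concavity for every symmetric log-concave input when $q\le q_0$, with $q_0>0$ absolute (corollary~\ref{cor:universal}).\\
Fourth Hermite mode & $F_q''\le-5(aq^2)^2$ for the densities $\varphi(1+a\He_4)$ when $aq^2\le1/40$, with $q=1$ allowed (theorem~\ref{thm:h4}).\\
\bottomrule
\end{tabular}
\caption{Results of this paper. Each holds for all $0<t<1$.}
\label{tab:results}
\end{table}

Several ideas come from earlier work. Following Luo, we split the output into parts linear and quadratic in the perturbation. Luo explained the appearance of $4/7$ in the comparison of these parts by a Gaussian interpolation theorem \cite[appendix~F]{Luo}, without asserting that it suffices for concavity. Hermite coordinates for entropy near the Gaussian appear in \cite{AZ}, and we use them through a localized form of Bargmann's isometry \cite{Bargmann}. Our ellipse inequality is a variant of Hadamard's three-circles theorem, which has been used to compare noisy channels, for example in \cite{TP}. The main difficulty is that the deviation from equilibrium may sit in modes of arbitrarily high degree, while its Hermite series may diverge. We show that log-concavity forces the Laplace transform to be nearly Gaussian on a strip just wide enough for sharp interpolation. Log-concavity also supplies a decay factor which decides the critical case $q=4/7$.

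\section{Setup and notation}

Let $\cC$ be the class of symmetric log-concave variables of variance one, with densities taken upper semicontinuous. It is preserved by $X\mapsto X_q$. We use two published facts.
\begin{enumerate}
\item[(L1)] There are absolute constants $A_0,B_0>0$ such that every log-concave density with mean zero and variance one is at most $e^{B_0-A_0|x|}$ \cite[theorem~5(a) of the arXiv version]{KS}.
\item[(L2)] If log-concave densities $f_n$ converge to $\varphi$ in distribution, then $\int e^{a|x|}|f_n-\varphi|\dd x\to0$ for every $a>0$ \cite[proposition~2(c)]{CS}.
\end{enumerate}
The letters $C,c$ denote positive absolute constants that may change from line to line. Complex numbers are written $z=x+iy$, and $\jz=1+|z|^2$.

For $X\in\cC$ we measure the deviation from equilibrium by
\begin{equation}
g(z)=e^{-z^2/2}\,\E e^{zX}-1 .
\end{equation}
This function is even and holomorphic in the open vertical strip where the expectation converges absolutely. Its Taylor series is $\sum_{k\ge2}a_kz^{2k}$ with real $a_k$. By independence,
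\begin{equation}
\E e^{zZ_{q,t}}=e^{z^2/2}(1+\Psi(z)),\qquad \Psi=\Lambda+\Pi,
\label{eq:Psi}
\end{equation}
where
\begin{equation}
\Lambda=g(\zeta_1)+g(\zeta_2),\qquad \Pi=g(\zeta_1)g(\zeta_2),\qquad
\zeta_1^2=q(1-t)z^2,\quad \zeta_2^2=qtz^2 .
\label{eq:split}
\end{equation}
The density of $Z_{q,t}$ is written $\varphi(1+w)$. A subscript $j\in\{0,1,2\}$ on $w,\Psi,\Lambda,\Pi$ denotes the $j$th derivative in $t$. For $q=4/7$, appendix~\ref{app:diff} shows that $F_q\in C^2(0,1)$ and
\begin{equation}
-F_q''=\int\Bigl[w_2\log(1+w)+\frac{w_1^2}{1+w}\Bigr]\varphi\dd x,
\qquad |\log(1+w(x))|\le C(1+x^2).
\label{eq:curv}
\end{equation}

\section{A three-ellipse inequality and the constant $4/7$}
\label{sec:ellipse}

Let $r\in[2/7,4/7]$ and define $\nu>0$ by $\cosh\nu=1/r$, so that $1.1<\nu<2$. For a scale $R>0$ put
\begin{equation}
\ell=\frac R{\sinh\nu},\qquad L=L(R)=\frac{\nu\coth\nu}{4}R^2\in\Bigl[\frac{R^2}4,R^2\Bigr].
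\end{equation}
We use the conformal coordinates $z=\ell\sinh(v/2+i\theta)$, in which
\[
x=\ell\sinh\tfrac v2\cos\theta,\qquad y=\ell\cosh\tfrac v2\sin\theta,\qquad
|z|^2=\tfrac{\ell^2}2(\cosh v-\cos2\theta).
\]
Let $\cE_v=\cE_v(R)$ be the closed solid ellipse bounded by the level curve $v$. The ellipse $\cE_{2\nu}$ has minor semi-axis $R$, on the real line. The semi-axes of $\cE_\nu$ are $R\sqrt{r/(2\pm2r)}$, so
\begin{equation}
\cE_\nu(R)\subset\{|x|\le R/2,\ |z|\le0.9R\}.
\label{eq:inner}
\end{equation}
On the ring $\nu\le v\le2\nu$ define
\begin{equation}
H=\frac{\ell^2}{4r}\bigl[\cosh\nu-\cosh(v-\nu)\cos2\theta\bigr]-\Bigl(2-\frac v\nu\Bigr)L .
\end{equation}
This function is harmonic, because $\cosh(v-\nu)\cos2\theta=\operatorname{Re}\cosh(v-\nu+2i\theta)$. It equals $|z|^2/(2r)-L$ on $\partial\cE_\nu$ and $y^2/2$ on $\partial\cE_{2\nu}$.

\begin{lemma}[Three ellipses]
\label{lem:three}
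Let $L'\in\mathbb R$, and let $V$ be subharmonic near $\cE_{2\nu}$, with $V\le|z|^2/(2r)-L'$ on $\partial\cE_\nu$ and $V\le y^2/2$ on $\partial\cE_{2\nu}$. Then for $0\le\lambda\le1$, on $\partial\cE_{(1+\lambda)\nu}$,
\begin{equation}
V\le H-(1-\lambda)(L'-L)=\alpha(\lambda)x^2+\beta(\lambda)y^2-(1-\lambda)L',
\end{equation}
where
\[
\alpha(\lambda)=\frac1{2r}\,\frac{\sinh((1-\lambda)\nu/2)}{\sinh((1+\lambda)\nu/2)},\qquad
\beta(\lambda)=\frac1{2r}\,\frac{\cosh((1-\lambda)\nu/2)}{\cosh((1+\lambda)\nu/2)}.
\]
\end{lemma}

\begin{proof}
The inequality is the maximum principle, with harmonic majorant $H-(2-v/\nu)(L'-L)$. For the equality, write the bracket in $H$ as
\[
(\cosh\nu-\cosh\lambda\nu)\cos^2\theta+(\cosh\nu+\cosh\lambda\nu)\sin^2\theta
\]
and turn the two coefficients into products.
\end{proof}

We extend $H$ to the plane by setting
\begin{equation}
U=\frac{|z|^2}{2r}-L\ \text{ on }\cE_\nu,\qquad U=H\ \text{ on the ring},\qquad U=\frac{y^2}2\ \text{ outside }\cE_{2\nu}.
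\end{equation}

\begin{lemma}[Barrier]
\label{lem:barrier}
There are absolute constants $c_1\in(0,10^{-3}]$ and $\gamma>0$ such that:
\begin{enumerate}
\item[(a)] $U\le\min\{|z|^2/(2r)-L,\ y^2/2\}$ everywhere, and $y^2/2-U\le CR^2(2\nu-v)^2$ on the ring;
\item[(b)] $U\le-c_1R^2$ for $|x|\le0.995R$ and $|y|\le c_1R$;
\item[(c)] for $R\ge C$, $|z|\le R$ and either choice of sign,
\begin{equation}
U(z)\le\frac74\Bigl(\frac{x^2}3+\frac{y^2}2\mp\frac{\gamma y^2}R\Bigr)-\frac L2\pm\frac LR+C .
\label{eq:half}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
On the ring, with $d=v-\nu$, the addition formulas give
\begin{align}
\frac{|z|^2}{2r}-L-H&=\frac{\ell^2}{4r}\bigl[(\cosh\nu+\cos2\theta)(\cosh d-1)+(\sinh d-d)\sinh\nu\bigr],
\label{eq:gap1}\\
\frac{y^2}2-H&=\frac{\ell^2}8\int_0^{2\nu-v}\bigl[\xi\cosh(v+\xi)+\sinh\xi\cos2\theta\bigr]\dd\xi .
\label{eq:gap2}
\end{align}
For the second identity, use $y^2/2=\frac{\ell^2}8(1+\cosh v)(1-\cos2\theta)$ and $2\cosh\nu\cosh d=\cosh v+\cosh(2\nu-v)$. The expression \eqref{eq:gap1} is positive for $v>\nu$. The expression \eqref{eq:gap2} is positive for $v<2\nu$, since $\sinh\xi\le\xi\cosh\xi$. The difference $|z|^2/(2r)-L-y^2/2$ is therefore negative on $\partial\cE_\nu$ and positive on $\partial\cE_{2\nu}$, and it increases along rays from the origin. This proves (a), and shows that $U(x)<0$ for real $|x|<R$. Since $R^{-2}U(Rz)$ is independent of $R$ and continuous in $(r,z)$, part (b) follows by compactness.

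The expressions \eqref{eq:gap1} and \eqref{eq:gap2} vanish to second order at $v=\nu$ and $v=2\nu$, respectively. Hence $U$ is $C^1$. Its Laplacian on the three pieces is $2/r$, $0$ and $1$, so $U$ is subharmonic on $\mathbb C$. By (a), $U\le\frac74|z|^2-L$ and $U\le y^2/2$ everywhere. We may thus apply lemma~\ref{lem:three} to $V=U$ and $L'=L$, with $2/7$ in place of $r$ and at \emph{every} scale. For fixed $\lambda$ the intermediate ellipses sweep out $\mathbb C\setminus\{0\}$, and so
\[
U\le\alpha(\lambda)x^2+\beta(\lambda)y^2-(1-\lambda)L\quad\text{on }\mathbb C,
\]
with $\alpha,\beta$ evaluated at the parameter $2/7$. There $\cosh(\nu/2)=3/2$, and the triple-angle formulas give
\begin{equation}
\boxed{\alpha(\tfrac12)=\frac{7/4}{2\cosh(\nu/2)+1}=\frac7{16},\qquad
\beta(\tfrac12)=\frac{7/4}{2\cosh(\nu/2)-1}=\frac78.}
\end{equation}
Take $\lambda=\frac12\pm\frac1R$ and $\gamma=-\frac47\beta'(\frac12)>0$. For large $R$ we have $\alpha(\lambda)\le7/12$, and Taylor's formula for $\beta$ gives (c).
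\end{proof}

The identity $q\beta(\frac12)=\frac12$ at $q=4/7$ is what makes this signal fraction critical.

\section{Log-concavity and the scale of non-Gaussianity}
\label{sec:scale}

Let $X\in\cC$ have density $f$. Call $s\in\mathbb R$ \emph{regular} if the Laplace transform of $X$ is finite near $s$ and $|g(s)|,|g'(s)|,|g''(s)|<1/10$. The regular points form an open symmetric set containing $0$.

\begin{lemma}[Continuation past a regular point]
\label{lem:tilt}
There is an absolute $\kappa\in(0,1]$ such that, if $s$ is regular, the Laplace transform converges for $|x-s|<\kappa$, and there
\begin{equation}
|g(x+iy)|\le\frac{Ce^{y^2/2}}{1+|y|}.
\label{eq:strip}
\end{equation}
\end{lemma}

\begin{proof}
The exponential tilt $f_s(u)=f(u+s)e^{su+s^2/2}$ is log-concave, and
\begin{equation}
\int f_s(u)e^{zu}\dd u=e^{z^2/2}\bigl(1+g(s+z)\bigr).
\label{eq:tilt}
\end{equation}
Its mass is $1+g(s)\in(0.9,1.1)$. After normalization its mean is $g'/(1+g)\in(-\frac19,\frac19)$ and its variance is $1+g''/(1+g)-g'^2/(1+g)^2\in(\frac12,2)$, with all functions evaluated at $s$. By (L1), $f_s(u)\le Ce^{-2\kappa|u|}$ for an absolute $\kappa\in(0,1]$. For $|\xi|<\kappa$ the function $f_s(u)e^{\xi u}$ is unimodal and at most $Ce^{-\kappa|u|}$. Its integral and total variation are therefore at most $C$, so its Fourier transform is at most $C/(1+|y|)$ in modulus. Now take $z=\xi+iy$ in \eqref{eq:tilt}.
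\end{proof}

The next proposition finds a scale at which $U$ bounds $g$ from above and the bound is attained up to a constant.

\begin{proposition}[Matching scale]
\label{prop:scale}
For every sufficiently large $R_0$ there is $\eta>0$ with the following property. Suppose that $X\in\cC$ is not Gaussian and that
\begin{equation}
\text{$g$ is defined and $|g|\le\eta$ on the disc $|z|<R_0+2$.}
\label{eq:close}
\end{equation}
Then for each $r\in[2/7,4/7]$ there is a finite $R\ge R_0$ such that, with $m=Re^{-L(R)}$,
\begin{align}
|g(z)|&\le Ce^{y^2/2}&&\text{for }|x|\le0.999R,\label{eq:crude}\\
|g(z)|&\le CR\,\jz^{-1}e^{U(z)}&&\text{for }|z|\le0.999R,\label{eq:fine}\\
|z_0^2g(z_0)|&=m\,e^{|z_0|^2/(2r)}&&\text{for some }|z_0|\le0.9R.\label{eq:attain}
\end{align}
The Laplace transform converges on a neighborhood of the strip in \eqref{eq:crude}, and $C$ does not depend on $R_0$.
\end{proposition}

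\begin{proof}
Let $R_*\in(0,\infty]$ be the first positive point that is not regular. Then \eqref{eq:strip} holds for $|x|<R_*+\kappa$. For finite $R\in(0,2R_*]$ set
\[
m(R)=\max_{z\in\cE_\nu(R)}|z^2g(z)|\,e^{-|z|^2/(2r)} .
\]
This is continuous and nondecreasing, and it is positive because $g\not\equiv0$. If $\eta$ is small, then $R_*\ge R_0$ by Cauchy's estimates, and $m(R_0)<R_0e^{-L(R_0)}$ for all $r$.

For $0<\rho<R_*+\kappa$ let $\Gamma_\rho(z)=\rho^{-3}z^2(\rho^2-z^2)g(z)$. On an ellipse $z=\rho(\cos\theta+ik\sin\theta)$ with $1\le k\le3$ we have $|\rho^2-z^2|\le C\rho|y|$. Hence \eqref{eq:strip} gives
\begin{equation}
|\Gamma_\rho|\le Ce^{y^2/2}\quad\text{on every such ellipse.}
\label{eq:Gamma}
\end{equation}
This applies to any $\partial\cE_v$ with $v\ge\nu$ and minor semi-axis $\rho$, since $k=\coth(v/2)\le3$.

\emph{Step 1: existence of $R$.} We claim that there is an absolute $K\ge1$ such that, if $R_0\ge K$ and $R_*<\infty$, then
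\begin{equation}
m(R_*+K)\ge(R_*+K)e^{-L(R_*+K)}.
\label{eq:claim}
\end{equation}
Suppose this fails. Put $\rho=R_*+\kappa/2$ and $L'=L(R_*+K)$, so that $L'-L(\rho)\ge\rho(K-1)/2$. Since $\rho\le R_*+K\le2\rho$, we have $|\Gamma_\rho|\le Ce^{|z|^2/(2r)-L'}$ on $\cE_\nu(\rho)$, with $C$ independent of $K$. Together with \eqref{eq:Gamma}, this lets us apply lemma~\ref{lem:three} at scale $\rho$ to $\log|\Gamma_\rho/C|$.

Consider the disc $|z-R_*|\le\kappa/4$. It lies outside $\cE_\nu(\rho)$ by \eqref{eq:inner}. In the coordinates of scale $\rho$, its points satisfy
\[
\rho\,\frac{\sinh(v/2)}{\sinh\nu}\le|z|\le\rho-\frac\kappa4,
\]
so that $2-v/\nu\ge c/\rho$. They also satisfy $H\le y^2/2\le1$ and $|z^2(\rho^2-z^2)|\ge c\rho^3$. The lemma therefore gives $|g|\le Ce^{-c(K-1)}$ on the disc. For a large absolute $K$, Cauchy's estimates then make $R_*$ regular. This contradiction proves \eqref{eq:claim}.

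By the intermediate value theorem there is $R\in[R_0,R_*+K]$ with $m(R)=Re^{-L(R)}$. If $R_*=\infty$, a finite such $R$ exists because $Re^{-L(R)}\to0$. With \eqref{eq:inner}, this gives \eqref{eq:attain}.

\emph{Step 2: upper bounds.} Now put $\rho=R-K\le R_*$. For large $R_0$ we have $\rho\ge0.9995R$, which gives \eqref{eq:crude}. Let $\cE_{v_1}(R)$ be the ellipse of scale $R$ with minor semi-axis $\rho$. Then $2\nu-v_1\le C/R$. By lemma~\ref{lem:barrier}(a) and \eqref{eq:Gamma}, $|\Gamma_\rho|\le Ce^U$ on $\partial\cE_{v_1}(R)$. The same bound holds on $\cE_\nu(R)$ by the choice of $R$. Since $U$ is harmonic in between, it holds on all of $\cE_{v_1}(R)$, which contains the disc $|z|\le\rho$.

For $|z|\le0.999R$ we have $|\rho^2-z^2|\ge cR^2$, and hence $|z^2g(z)|\le CRe^{U(z)}$. This is \eqref{eq:fine} for $|z|\ge1$. On the unit disc $U=-L+O(1)$, and the maximum principle for $g$ completes the proof.
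\end{proof}

\section{Fock-space reformulation of the entropy curvature}
\label{sec:fock}

In this section $q=4/7$, $0<t\le1/2$ and $r=q(1-t)$. We take $X$, $R$ and $m$ as in proposition~\ref{prop:scale}, with $R_0$ large, and set
\begin{equation}
b=\frac{0.99R}{\sqrt r},\qquad B=b+1\le\frac{0.995R}{\sqrt r},\qquad
\langle P,Q\rangle=\frac1\pi\int_{|z|\le b}P\,\overline Q\,e^{-|z|^2}\dd x\dd y .
\end{equation}
We write $\|P\|^2=\langle P,P\rangle$. A quantity is \emph{negligible} if its modulus is at most $Cm^2e^{-cR^2}$. Since $\sinh\nu/\nu\ge1+\nu^2/6>1.2$,
\[
\frac{3b^2/7}{2L}=\frac67\,(0.99)^2\,\frac{\sinh\nu}\nu>1.008 .
\]
As $m^2=R^2e^{-2L}$ and $L\ge R^2/4$, it follows that
\begin{equation}
R^8e^{-3b^2/7}\ \text{ is negligible.}
\label{eq:negl}
\end{equation}

\begin{lemma}[Linear and quadratic parts]
\label{lem:parts}
For $j=0,1,2$ and $|x|\le B$,
\begin{equation}
|\Psi_j(z)|\le C\jz^2e^{qy^2/2}.
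\label{eq:Psicrude}
\end{equation}
For $|z|\le b$,
\begin{equation}
|\Lambda_j(z)|\le Cm\jz^{j-1}e^{|z|^2/2},\qquad
|\Pi_j(z)|\le Cm\jz^{j-1}e^{|z|^2/2}\,\omega(z),
\label{eq:parts}
\end{equation}
where $0\le\omega\le C$ and $\int_{|z|\le b}\omega\dd x\dd y\le C/R$.
\end{lemma}

\begin{proof}
Fix $z$, and replace $t$ in \eqref{eq:split} by a complex $t'$ with $|t'-t|\le1/\jz$. Each $\zeta_i^2$ moves by at most $1$. So do $|\zeta_i|^2$, $(\operatorname{Re}\zeta_i)^2$ and $(\operatorname{Im}\zeta_i)^2$, the last two being $(|\zeta_i^2|\pm\operatorname{Re}\zeta_i^2)/2$. Since $g$ is even, $g(\zeta_i)$ is holomorphic in $t'$. By Cauchy's estimates, it suffices to bound $\Psi,\Lambda,\Pi$ for all such $t'$; each derivative then costs a factor $C\jz$.

If $|x|\le B$, both $\zeta_i$ lie in the strip of \eqref{eq:crude}, so $|\Psi|\le Ce^{qy^2/2}$. This proves \eqref{eq:Psicrude}, also with $t$ replaced by any sufficiently close real value.

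Let $|z|\le b$. Then $|\zeta_i|^2\le r|z|^2+1\le(0.999R)^2$. The function $e^{u/(2r)}/(2+u)$ increases for $u\ge0$, so \eqref{eq:fine} and lemma~\ref{lem:barrier}(a) give
\begin{equation}
|g(\zeta_i)|\le Cm\jz^{-1}e^{|z|^2/2},\qquad i=1,2.
\label{eq:each}
\end{equation}
This bounds $\Lambda$. For $\Pi$ there are two cases. If $|\zeta_2|\le c_1R$, then $|g(\zeta_2)|\le CRe^{-c_1R^2}$ by lemma~\ref{lem:barrier}(b), and we use \eqref{eq:each} for $\zeta_1$. Otherwise $|\zeta_1|^2\ge|\zeta_2|^2-2\ge cR^2$, and \eqref{eq:fine} gives $|\Pi|\le CR^{-2}e^{U(\zeta_1)+U(\zeta_2)}$. Add the bounds \eqref{eq:half} at $\zeta_1$ and $\zeta_2$ with the same sign, use $\frac74q=1$, and choose the better sign:
\[
U(\zeta_1)+U(\zeta_2)\le\frac{|z|^2}2-L-\frac{x^2}6-\frac{|2L-\gamma y^2|}R+C .
\]
Moreover $R^{-2}e^{-L}=mR^{-3}\le Cm\jz^{-1}/R$. In both cases \eqref{eq:parts} therefore holds with
\[
\omega(z)=Re^{-c_1R^2}+\frac1R\exp\Bigl(-\frac{x^2}6-\frac{|2L-\gamma y^2|}R\Bigr).
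\]
The integral bound follows from $|2L-\gamma y^2|/R\ge c\,\bigl|\sqrt{2L}-\sqrt\gamma\,|y|\bigr|$.
\end{proof}

The function $w$ need not belong to $L^2(\varphi)$, so we use a local form of Bargmann's isometry.

\begin{lemma}[Localized isometry]
\label{lem:isometry}
For $j=0,1,2$,
\begin{equation}
|w_j(x)|\le CR^4\quad(|x|\le B),\qquad
\varphi(x)|w_j(x)|\le CR^4e^{B^2/2-B|x|}\quad(|x|>B).
\label{eq:w}
\end{equation}
Moreover $|w|\le Ce^{-cR^2}$ on $[-B,B]$, and for $j,k\in\{0,1,2\}$ the difference
\begin{equation}
\int_{-B}^Bw_jw_k\,\varphi\dd x-\langle\Psi_j,\Psi_k\rangle
\label{eq:iso}
\end{equation}
is negligible.
\end{lemma}

\begin{proof}
For real $|s|\le B$, Fourier inversion in \eqref{eq:Psi} gives
\begin{equation}
\varphi(x)w_j(x)e^{sx}=\frac1{2\pi}\int\Psi_j(s+iy)\,e^{(s+iy)^2/2-ixy}\dd y ,
\label{eq:inv}
\end{equation}
where \eqref{eq:Psicrude} justifies differentiation in $t$. The choices $s=x$ and $s=\pm B$ give \eqref{eq:w}. The choice $s=x$ also gives $|w(x)|\le\int|\Psi(x+iy)|\varphi(y)\dd y$ for $|x|\le B$. For $|y|\le c_1R$ we have $|\Psi|\le Ce^{-cR^2}$, by \eqref{eq:fine} and lemma~\ref{lem:barrier}(b). The range $|y|>c_1R$ contributes at most $Ce^{-cR^2}$, by \eqref{eq:Psicrude}. This proves the bound on $w$.

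Apply Plancherel's theorem to \eqref{eq:inv}, multiply by $2e^{-2s^2}$, and integrate over $|s|\le b$. The result is the exact identity
\[
\int w_jw_k\,\chi\,\varphi\dd x=\frac1\pi\int_{-b}^b\!\int_{\mathbb R}(\Psi_j\overline{\Psi_k})(s+iy)\,e^{-s^2-y^2}\dd y\dd s,
\]
where
\[
\chi(x)=2\varphi(x)\int_{-b}^be^{2sx-2s^2}\dd s=\mathbb P(|x+G|\le2b).
\]
Three errors separate this identity from \eqref{eq:iso}. First, $\int(1-\chi)\varphi=\mathbb P(|G|>\sqrt2\,b)$, so removing $\chi$ on $[-B,B]$ costs at most $CR^8e^{-b^2}$. Second, \eqref{eq:w} and $B-|s|\ge1$ give
\[
\int_{|x|>B}|w_jw_k|\chi\varphi\dd x\le CR^8\int_{-b}^be^{-B^2/2-(B-2|s|)^2/2}\dd s\le CR^8e^{-B^2/2}.
\]
Third, by \eqref{eq:Psicrude}, the part of the strip outside the disc of radius $b$ contributes at most $CR^8e^{-(1-q)b^2}$. All three errors are negligible by \eqref{eq:negl}.
\end{proof}

\begin{proposition}[Reduction to the linear part]
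\label{prop:reduce}
For $0\le\mu\le16$,
\begin{equation}
\boxed{-F_q''(t)-\mu D(Z_{q,t})\ge\langle\Lambda_2,\Lambda\rangle+\|\Lambda_1\|^2-\frac\mu2\|\Lambda\|^2-\frac{Cm^2}R.}
\label{eq:reduce}
\end{equation}
\end{proposition}

\begin{proof}
The inner products are real, by symmetry under $z\mapsto\bar z$. We use \eqref{eq:curv} and
\[
D(Z_{q,t})=\int\bigl[(1+w)\log(1+w)-w\bigr]\varphi\dd x.
\]
On $|x|>B$ we discard the nonnegative term $w_1^2/(1+w)$. By \eqref{eq:w} and the logarithmic bound in \eqref{eq:curv}, the other terms contribute at most $CR^6e^{-B^2/2}$ in modulus there, which is negligible.

On $[-B,B]$ we have $|w|\le Ce^{-cR^2}$. By Taylor's formula, the integrand of the left side of \eqref{eq:reduce} with respect to $\varphi$ equals
\[
w_2w+w_1^2-\tfrac\mu2w^2+O\bigl(e^{-cR^2}(w^2+w_1^2+w_2^2)\bigr).
\]
Lemmas~\ref{lem:parts} and~\ref{lem:isometry} give $\int_{-B}^Bw_j^2\varphi\le CR^6m^2$, so the remainder has a negligible integral. By lemma~\ref{lem:isometry}, the main terms integrate to $\langle\Psi_2,\Psi\rangle+\|\Psi_1\|^2-\frac\mu2\|\Psi\|^2$, up to a negligible error. Finally, for $j+k\le2$, \eqref{eq:parts} gives
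\[
|\langle\Psi_j,\Psi_k\rangle-\langle\Lambda_j,\Lambda_k\rangle|\le Cm^2\int_{|z|\le b}(\omega+\omega^2)\dd x\dd y\le\frac{Cm^2}R.\qedhere
\]
\end{proof}

\section{Restoration of concavity for symmetric log-concave states}
\label{sec:main}

\begin{theorem}[Concavity near equilibrium up to the critical signal fraction]
\label{thm:main}
For every $\mu\in(0,16)$ there is $\delta(\mu)>0$ with the following property. If $X$ is symmetric and log-concave with variance one, $0<q\le4/7$ and $D(X_q)\le\delta(\mu)$, then
\begin{equation}
\boxed{F_q''(t)\le-\mu\,D(Z_{q,t})\qquad\text{for all }0<t<1.}
\end{equation}
In particular, $F_q''<0$ on $(0,1)$ unless $X$ is Gaussian.
\end{theorem}

\begin{proof}
Replacing $X$ by $X_{7q/4}\in\cC$, we may assume that $q=4/7$. Since $Z_{q,t}$ and $Z_{q,1-t}$ have the same law, we may assume that $t\le1/2$. We may also assume that $X$ is not Gaussian, since otherwise both sides vanish.

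Let $R_0=R_0(\mu)$ be large, and let $\eta$ be given by proposition~\ref{prop:scale}. If $D(X^{(n)}_{4/7})\to0$ for a sequence $X^{(n)}\in\cC$, then $X^{(n)}_{4/7}\to G$ in distribution by Pinsker's inequality. Dividing the characteristic functions by that of the noise shows that $X^{(n)}\to G$ in distribution. By (L2), condition \eqref{eq:close} then holds for all large $n$. Hence there is $\delta>0$ such that $D(X_{4/7})\le\delta$ implies \eqref{eq:close}. It remains to show that the right side of \eqref{eq:reduce} is nonnegative.

Put $\sigma_k=t^k+(1-t)^k$. Then $\Lambda=\sum_{k\ge2}a_kq^k\sigma_kz^{2k}$, and this series and its $t$-derivatives converge uniformly on $|z|\le b$. The monomials are orthogonal, with
\[
N_n=\|z^n\|^2=\int_0^{b^2}s^ne^{-s}\dd s .
\]
The first three terms on the right of \eqref{eq:reduce} therefore add up to
\[
Q=\frac12\sum_{k\ge2}a_k^2q^{2k}N_{2k}\bigl[(\sigma_k^2)''-\mu\sigma_k^2\bigr].
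\]
Since $\sigma_k''=k(k-1)\sigma_{k-2}\ge k(k-1)\sigma_k$, we have $(\sigma_k^2)''\ge2k(k-1)\sigma_k^2$. In particular $(\sigma_k^2)''\ge16\sigma_k^2$ for $k\ge4$. The latter inequality also holds for $k=2,3$, because with $u=t(1-t)\le1/4$,
\[
(\sigma_2^2)''-16\sigma_2^2=16u(1-4u),\qquad
(\sigma_3^2)''-16\sigma_3^2=14-12u-144u^2 .
\]
Integration by parts gives $N_{n+1}\le(n+1)N_n$, so $N_{2k+2}\le15k(k-1)N_{2k}$ for $k\ge2$. Using also $q^k\sigma_k\ge r^k$, we obtain
\[
Q\ge\Bigl(1-\frac\mu{16}\Bigr)\sum_{k\ge2}k(k-1)a_k^2r^{2k}N_{2k}\ge\frac{1-\mu/16}{15}\,\|P\|^2,
\qquad P(z)=z^2g(\sqrt r\,z).
\]
Let $z_1=z_0/\sqrt r$, with $z_0$ from \eqref{eq:attain}. Then $|z_1|+1\le b$. The sub-mean-value inequality for $|P(z_1+\xi)e^{-\bar z_1\xi}|^2$ on $|\xi|\le1$ gives
\[
\|P\|^2\ge c\,|P(z_1)|^2e^{-|z_1|^2}\ge cm^2 .
\]
The right side of \eqref{eq:reduce} is thus at least $m^2[c(1-\mu/16)-C/R_0]$, which is positive for large $R_0$.

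For the last assertion, $D(Z_{q,t})=0$ means that $Z_{q,t}$ is Gaussian. By Cram\'er's decomposition theorem, $X$ is then Gaussian.
\end{proof}

\begin{corollary}[Universal and local restoration]
\label{cor:universal}
There are absolute constants $q_0,\delta>0$ such that, for every non-Gaussian symmetric log-concave $X$ of variance one, $F_q$ is strictly concave on $(0,1)$ in each of the following cases:
\begin{enumerate}
\item $0<q\le q_0$;
\item $0<q\le4/7$ and $D(X)\le\delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\delta=\delta(1)$ and $q_0=\min\{4/7,\,1-e^{-2\delta}\}$. In the first case, $h(X_q)\ge h(\sqrt{1-q}\,G)$ gives $D(X_q)\le-\frac12\log(1-q)\le\delta$. In the second, $D(X_q)\le D(X)$ by data processing.
\end{proof}

\begin{remark}[Sharpness]
\label{rem:sharp}
Luo \cite[theorem~1.2]{Luo} constructs symmetric log-concave variance-one densities $f_n$ with $\|f_n/\varphi-1\|_\infty\to0$ such that, for each $q>4/7$ and all large $n$, $F_q$ is not maximal at $t=1/2$. So no $\delta>0$ works for any $q>4/7$. The asymmetric examples of \cite[theorem~1.1]{Luo} converge to $\varphi$ in the same sense and have $F_q''>0$ near $t=0$, so symmetry is needed for every $q>0$. Appendix~\ref{app:lc} shows that log-concavity cannot be dropped for any $q>0$ either. Finally, for the family of section~\ref{sec:h4}, expanding \eqref{eq:curv} at $t=1/2$ gives $-F_q''=48\epsilon^2+O(\epsilon^3)$ and $D(Z_{q,1/2})=3\epsilon^2+O(\epsilon^3)$, where $\epsilon=aq^2$. That family is log-concave for $a\le10^{-2}$ \cite{AA}, so the theorem fails for $\mu>16$.
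\end{remark}

\section{The leading symmetric Hermite mode at every noise level}
\label{sec:h4}

We return to the family of \cite{AA}, for which all constants can be made explicit. Since $\He_4(x)=(x^2-3)^2-6$, the function $f_a=\varphi(1+a\He_4)$ is a density for $0\le a\le1/6$.

\begin{theorem}[Fourth-Hermite family]
\label{thm:h4}
Let $X$ have density $f_a$ with $0<a\le1/6$, let $0<q\le1$, and suppose that $\epsilon=aq^2\le1/40$. Then
\begin{equation}
\boxed{F_q''(t)\le-5\epsilon^2\qquad\text{for all }0<t<1.}
\end{equation}
If $f_a$ is log-concave, the hypothesis holds for every $0<q\le1$.
\end{theorem}

\begin{proof}
Put $u=t(1-t)$ and $\sigma=1-2u\ge1/2$, and let $\E$ denote integration against $\varphi$. Here $g(z)=az^4$, so \eqref{eq:Psi} gives, as in \cite{AA},
\[
w=\epsilon\sigma\He_4+\epsilon^2u^2\He_8,\qquad 1+w\ge(1-6\epsilon)^2 .
\]
The lower bound holds because $1+w$ is the conditional expectation of $(1+\epsilon\He_4(G_1))(1+\epsilon\He_4(G_2))$ given $\sqrt{1-t}\,G_1+\sqrt t\,G_2$, for independent standard Gaussians $G_1,G_2$. Since $1+w$ is a polynomial bounded away from zero, the curvature formula in \eqref{eq:curv} is valid.

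The point is to keep the logarithm unexpanded. We have
\[
w_2=\frac4\sigma\,w+\epsilon^2\Bigl(2-12u-\frac{4u^2}\sigma\Bigr)\He_8,
\]
and the bracket lies in $[-3/2,2]$. Let $J=\E[w\log(1+w)]$. The logarithmic mean lies between the geometric and arithmetic means, so
\[
\frac1{1+w/2}\le\frac{\log(1+w)}w\le\frac1{\sqrt{1+w}} .
\]
The upper bound gives $\E\log^2(1+w)\le J/(1-6\epsilon)$. Dropping the term $w_1^2/(1+w)$ and applying Cauchy--Schwarz, we find
\begin{equation}
-F_q''\ge\frac{4J}\sigma-2\epsilon^2\sqrt{\frac{8!\,J}{1-6\epsilon}}
\ge\sqrt J\,\Bigl(\frac{4\sqrt J}\sigma-10.9\,\epsilon\Bigr),
\label{eq:h4}
\end{equation}
since $8!/0.85<218^2$. The lower bound and Cauchy--Schwarz give
\[
(\E[w\He_4])^2\le J\,\E[\He_4^2(1+w/2)].
\]
Now $\E\He_4^2=24$, $\E\He_4^3=1728$ and $\E[\He_4^2\He_8]=8!$. Since $840\epsilon u\le72$, it follows that
\[
J\ge\frac{24\epsilon^2\sigma^2}{1+36\epsilon\sigma+840\epsilon^2u^2}\ge\frac{24\epsilon^2\sigma^2}{1+36\epsilon}\ge(3.55\,\epsilon\sigma)^2 .
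\]
Then \eqref{eq:h4} yields $-F_q''\ge1.775\,(14.2-10.9)\,\epsilon^2>5\epsilon^2$.

If $f_a$ is log-concave, then $a<1/6$, because $f_{1/6}$ vanishes at $\pm\sqrt3$. Also $P=1+a\He_4$ satisfies $P^2-PP''+P'^2\ge0$. At $x^2=5$ this expression equals $(1-42a)(1-10a)$, and at $x^2=3$ it equals $(1-30a)(1-6a)$. Together these force $a\le1/42$.
\end{proof}

\section{Discussion and outlook}

For symmetric log-concave states close to equilibrium, the relaxation time that guarantees entropy concavity is exactly $\tau=\frac12\log\frac74$. For arbitrary symmetric log-concave states, some finite time suffices, independently of the state. The threshold is set by modes of high degree: by theorem~\ref{thm:h4}, log-concave states containing only the lowest symmetric mode need no bath at all.

Let $q_*$ be the supremum of the signal fractions at which $F_q$ is concave for all $X\in\cC$. Corollary~\ref{cor:universal} and Luo's examples give $0<q_*\le4/7$. Whether $q_*=4/7$ remains open. By theorem~\ref{thm:main}, any counterexample with $q\le4/7$ must keep a fixed amount of relative entropy after smoothing, so it cannot come from an arbitrarily small perturbation of the Gaussian.

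\appendix

\section{Differentiating the entropy}
\label{app:diff}

Let $X\in\cC$ and $q=4/7$, and let $\psi$ be the centered Gaussian density of variance $1-q$. The density of $Z_{q,t}$ is $p(x)=\E\psi(x-W)$, where $W=\sqrt{q(1-t)}\,X+\sqrt{qt}\,Y$ and $Y$ is an independent copy of $X$. Clearly $p\le C$, and Jensen's inequality gives $\log p(x)\ge\E\log\psi(x-W)\ge-C(1+x^2)$. This proves the logarithmic bound in \eqref{eq:curv}.

For $t$ in a compact subset of $(0,1)$, the variable $W$ and its first two $t$-derivatives are bounded by a multiple of $|X|+|Y|$. Each of $p$, $|\partial_tp|$, $|\partial_t^2p|$ and, by Cauchy--Schwarz, $(\partial_tp)^2/p$ is therefore bounded by a multiple of
\[
\E\bigl[(1+|x-W|)^2\,\psi(x-W)\,(1+|X|+|Y|)^2\bigr].
\]
By (L1), this is at most $Ce^{-c|x|}$. Hence $\int p\log(p/\varphi)$ is $C^2$ in $t$ and may be differentiated twice under the integral. Since $\int\partial_t^2p=0$, we obtain \eqref{eq:curv}.

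\section{Failure without log-concavity}
\label{app:lc}

In the absence of noise, a symmetric counterexample of finite variance already appears in \cite[proposition~2]{BNT}. The following one works for any fixed $q>0$. For large $A$, let $\xi$ take each of the values $\pm1$ with probability $A^{-3}/2$, and the value $0$ otherwise. Put $X=\sqrt{1-1/A}\,G'+A\xi$, with $G'$ an independent standard Gaussian. Then $X$ is symmetric with variance one, and $D(X)\le-\frac12\log(1-1/A)\to0$ as $A\to\infty$.

We have $Z_{q,t}=N+W_t$, where $W_t=A\sqrt q\,(\sqrt{1-t}\,\xi+\sqrt t\,\xi')$, the variable $\xi'$ is an independent copy of $\xi$, and $N$ is an independent Gaussian of variance $1-q/A$. For $t\in\{1/10,1/2\}$ the atoms of $W_t$ are at least $A\sqrt{q/10}$ apart. Writing $\mathsf H$ for discrete entropy, Fano's inequality gives
\[
F_q(t)=h(N)+\mathsf H(W_t)-\mathsf H(W_t\mid Z_{q,t})=h(N)+\mathsf H(W_t)+O(e^{-cqA^2}).
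\]
The variable $W_{1/10}$ is a multiple of $3\xi+\xi'$, so it determines $(\xi,\xi')$. Given $\xi+\xi'=1$, or given $\xi+\xi'=-1$, two pairs are equally likely. Hence
\[
\mathsf H(W_{1/10})-\mathsf H(W_{1/2})\ge2A^{-3}(1-A^{-3})\log2 .
\]
For large $A$ we get $F_q(1/10)=F_q(9/10)>F_q(1/2)$, so $F_q$ is not concave.

\end{document}
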